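# The Price of Completeness for Multi-Neuron Convex Relaxations in Neural Network Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations are the main tool for bounding the output of a neural network. Mao, Zhang and Vechev showed that they remain incomplete even when every window of $r=\lfloor\alpha L\rfloor$ consecutive layers of a depth-$L$ network, $\alpha<1$, is replaced by its exact convex hull. This *universal convex barrier* concerns one application of the relaxation to a specially built network. It leaves open (i) whether the barrier withstands a verifier that also branches, iterates and uses higher moments, and (ii) whether ordinary networks are affected.

We answer both questions. Our main result determines the worst-case cost of such a verifier up to a constant factor in the exponent. For $r\le L-4$, width $w\ge4$ and input dimension $d\le w$, the cost is $2^{\Theta((L-r)d\log(2w/d))}$. The lower bound is unconditional, charges unit cost for exact convex hulls, and holds for any prescribed error. For input partitioning alone we find the exact exponent of $w$; in particular, the relaxation by itself is complete if and only if $r\ge L-2$. Below this threshold and in dimension at least three, a Gaussian network of width $n$ is bounded inexactly on some input polytope with probability $1-O(n^{-1/2})$. We also extend the cross-layer barrier to all continuous non-polynomial activations.

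## 1 Introduction

Small input perturbations can change the prediction of a neural network (Szegedy et al., 2014). Certification rules this out by bounding the output over a set of inputs. A method that always returns the exact bounds is called *complete*. Exact bounding is computationally hard (Katz et al., 2017), so verifiers replace the network by a convex relaxation (Wong & Kolter, 2018). Relaxing each neuron separately loses precision (Salman et al., 2019), which has led to relaxations of groups of neurons and of layers (Singh et al., 2019; Müller et al., 2022; Zhang et al., 2022).

**The Universal Convex Barrier.** Mao et al. (2026) study the relaxation $\mathcal P_r$, which takes the exact convex hull of every $r$ consecutive layers. Their Theorem 4.2 gives, for every non-singleton input polytope, $\alpha\in(0,1)$ and $T>0$, a network of some depth $L$ on which $\mathcal P_{\max(1,\lfloor\alpha L\rfloor)}$ errs by at least $T$.

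A verifier, however, seldom applies its relaxation only once. It splits the problem (Bunel et al., 2020; Ferrari et al., 2022), tightens constraints forwards and backwards (Wu et al., 2022; Kotha et al., 2023), or adds variables for products of neurons (Batten et al., 2021). The known barrier does not address these operations, and one split of the input already makes $\mathcal P_r$ exact on its counterexample. That counterexample also consists mostly of identity layers, so it says little about other networks.

**This Work: Quantifying the Cost of Overcoming the Barrier.** We define certificates that combine all three operations with exact convex hulls on windows of $r$ layers. We ask (i) how large such a certificate must be, and (ii) how common the networks are on which $\mathcal P_r$ fails.

**Key Contributions**

- We prove that $\mathcal P_r$ is complete at depth $L$ exactly when $r\ge L-2$. For smaller $r$, and fixed depth and dimension, the worst-case number of input polytopes it needs is $\Theta(w^{dk})$, where $k=\lceil (L-r)/2\rceil-1$ (§3).
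- We prove our main theorem: the barrier holds against all certificates up to a cost exponential in $L-r$, and the exponent is optimal up to a constant factor (§4). For $r=\lfloor\alpha L\rfloor$, a network of width four that encodes the zero function defeats every certificate of cost below $3^{\lfloor(1-\alpha)L/4\rfloor}/12$. The theorem of Mao et al. follows from the case of cost two.
- We prove that the barrier is typical. With high probability, a wide Gaussian network has an input polytope on which every $\mathcal P_r$ with $r\le L-3$ is inexact (§5).
- We remove the injectivity and midpoint conditions that Mao et al. impose on non-ReLU activations. This adds GELU, SiLU and softplus (App. E).

App. A discusses further related work and the origin of the tools we use.

## 2 Background

### 2.1 Cross-Layer Convex Relaxations

Following Mao et al., we count affine maps and ReLUs as separate layers. A network with $H$ hidden layers has depth $L=2H+1$. We write it as $f=f_L\circ\dots\circ f_1$, where odd layers are affine and even layers apply $\rho(t)=\max(t,0)$ coordinatewise. Hidden layer $h$ consists of layers $2h-1$ and $2h$. The width is the size of the largest hidden layer, and the output is scalar. The input set $X$ is a compact convex polytope of dimension $d\ge1$.

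An *assignment* $v=(v^{(0)},\dots,v^{(L)})$ gives a value to the input and to each layer. The *trajectory* of $x\in X$ is the assignment obtained by evaluating $f$ at $x$. Fix $1\le r\le L$. For $0\le i\le L-r$, *window* $i$ is
$$\pi_i(v)=(v^{(i)},\dots,v^{(i+r)}).$$
Let $\Gamma_i$ be the set of tuples that satisfy all $r$ layer equations of this window.

The relaxation $\mathcal P_r$ starts from $\mathcal C_0=\{v:v^{(0)}\in X\}$. With $S_i$ the projection of $\mathcal C_i$ onto $v^{(i)}$, it sets
$$\mathcal C_{i+1}=\bigl\{v\in\mathcal C_i:\ \pi_i(v)\in\operatorname{conv}\{\gamma\in\Gamma_i:\gamma^{(i)}\in S_i\}\bigr\}.$$
All these sets are convex and contain every trajectory. The minimum and maximum of $v^{(L)}$ on the last one are $\ell(f,\mathcal P_r,X)$ and $u(f,\mathcal P_r,X)$. We state the worst-case results for lower bounds. Negating the last layer gives the corresponding results for upper bounds.

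### 2.2 Branching, Iteration and Higher Moments

**Definition 2.1.** An *$r$-certificate* for $f$ on $X$ is a finite rooted tree. Each node carries a convex set $\mathcal C$ of assignments, and the root carries $\mathcal C_0$. There are three kinds of node.

- A *split* chooses a window $i$ and convex sets $Q_1,\dots,Q_s$ covering $\pi_i(\mathcal C)$. Its children carry the sets $\{v\in\mathcal C:\pi_i(v)\in Q_t\}$.
- A *sweep* has one child, obtained by applying
$$\mathcal C\leftarrow\{v\in\mathcal C:\pi_i(v)\in\operatorname{conv}(\Gamma_i\cap\pi_i(\mathcal C))\}\tag{1}$$
to all windows, in increasing or in decreasing order.
- A *leaf of degree* $D\ge1$ returns the infimum of $v^{(L)}$ over those $v\in\mathcal C$ with the following property. There are finitely supported probability measures $\mu_i$ on $\Gamma_i\cap\pi_i(\mathcal C)$, with means $\pi_i(v)$, such that any two have the same moments up to degree $D$ in the variables they share.

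The *bound* of the certificate is the least value returned by a leaf. Its *cost* is the number of internal nodes plus the sum of the degrees of the leaves.

The bound is sound, because every trajectory reaches a leaf, where Dirac measures make it feasible.

Splits include partitions of any layer into polytopes, branching on the sign of a neuron, and assuming that the output violates a specification. A leaf is at least as tight as any degree-$D$ sparse moment relaxation whose blocks lie in windows and whose constraints are valid on the sets $\Gamma_i\cap\pi_i(\mathcal C)$.

By induction on $i$, an increasing sweep from $\mathcal C_0$ stays inside the sets $\mathcal C_i$. One sweep and one leaf of degree one, at total cost two, are therefore at least as precise as $\mathcal P_r$.

## 3 Incompleteness under Input Partitioning

We first determine when $\mathcal P_r$ is complete, and how many input polytopes it needs otherwise.

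Consider $X=[-1,1]$ and a network whose first hidden layer computes $(y_1,y_2)=(\rho(x),\rho(-x))$. The following layers copy this pair, and the output is $\rho(y_1-y_2)-\rho(y_1)$, which is zero for all $x$. Averaging the trajectories of $x=\pm1$ gives the pair $(\frac12,\frac12)$, from which the output is $-\frac12$. To notice the inconsistency, a window must contain both the input of the first ReLU layer and the output of the last. This requires $r\ge L-2$.

The next lemma formalizes the argument. It is a variant of the pumping lemma of Mao et al., in which layers that are stable at two inputs take the place of identity layers.

**Lemma 3.1.** Let $k\ge1$ and $2k+r\le L-1$. Let $x,x'\in X$, and suppose that no neuron in hidden layers $k+1,\dots,H-1$ has pre-activations of strictly opposite signs at $x$ and $x'$. Then every convex combination $s$ of the values of layer $2k$ at $x$ and $x'$ satisfies
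$$\ell(f,\mathcal P_r,X)\le (f_L\circ\dots\circ f_{2k+1})(s)\le u(f,\mathcal P_r,X).$$

To create many such pairs of inputs, we use the zigzag map (Montúfar et al., 2014; Telgarsky, 2016). For an integer $p\ge2$, let
$$Z(t)=\rho(pt)+2\sum_{s=1}^{p-1}(-1)^s\rho(pt-s).$$
Its iterates satisfy $Z^j(t)=\operatorname{dist}(p^jt,2\mathbb Z)$ on $[0,1]$. For $1\le\delta\le d$, fix an injective affine map $\iota:[0,1]^\delta\to X$ and an affine left inverse $x\mapsto\xi$. Our constructions absorb the latter into the first layer. Write $R(w,d)=\sum_{i\le d}\binom wi$.

**Theorem 3.2.** Let $k=\max(0,\lceil(L-r)/2\rceil-1)$.

(a) For every network of depth $L$ and width at most $w$, the set $X$ is a union of at most $R(w,d)^k$ polytopes on each of which $\mathcal P_r$ is exact.

(b) Let $k\ge1$, $1\le\delta\le d$, $p\ge2$ and $T>0$. There is a network $f\equiv0$ of depth $L$ and width at most $\delta p$ such that every cover of $X$ by fewer than $((p-1)p^{k-1}+1)^\delta$ polytopes has a member $X'$ with $\ell(f,\mathcal P_r,X')\le-T$.

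Part (a) enumerates the linear regions of the first $k$ hidden layers. Part (b) places a copy of the example at every kink of hidden layer $k$. The proofs are in App. B.

Taking $\delta=1$ and $p=2$ shows that **$\mathcal P_r$ is complete at depth $L$ if and only if $r\ge L-2$**. Taking $\delta=d$ and $p=\lfloor w/d\rfloor$ shows that the worst-case number of polytopes is $\Theta(w^{dk})$ for fixed $d$ and $k$.

## 4 Incompleteness under Branching, Iteration and Higher Moments

The networks of §3 have only one late layer with unstable neurons, and a general certificate may split on those neurons directly. We now make both ends of the network hard.

As an example, take $X=[0,1]$ and $p=3$. The first $m$ hidden layers compute $y=Z^m(x)$, and the middle layers copy $(x,y)$. The last $m$ hidden layers compute $Z^m(x)$ again, and the output is $Z^m(x)-y$.

On the line $y=1$, the peaks of $Z^m$ give reachable pairs $(x,y)$. Its valleys give unreachable pairs, which lead to the output $-1$. The two kinds of point alternate along the line. If no window contains both ends of the network, the ends can exchange only convex information and moments about $(x,y)$. A convex hull then removes only the outermost points, and a polynomial of degree $D$ can follow only $D$ alternations. Since there are about $3^m/2$ peaks, the cost must be exponential in $m$.

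**The construction.** Let $r\le L-4$, let $1\le\delta\le d$, and let $p\ge3$ be odd. Set
$$m=\Bigl\lfloor\frac{L-r}4\Bigr\rfloor,\qquad M=\frac{p^m+1}2,\qquad N=M^\delta,\qquad G(\xi)=\sum_{i=1}^\delta M^{i-1}Z^m(\xi_i).$$
Note that $2m\le H$. For $\Lambda>0$, the network $f_\Lambda$ has three parts.

1. Hidden layers $1,\dots,m$ compute $G(\xi)$ and carry $\rho(\xi)$. We call $(\rho(\xi),G(\xi))\in\mathbb R^{\delta+1}$ the *interface*.
2. Hidden layers $m+1,\dots,H-m$, if there are any, copy the interface.
3. Given an interface $(\xi',y)$, the last $m$ hidden layers compute $G(\xi')$ and carry $y$. The output is $\Lambda(G(\xi')-y)$.

Since $p$ is odd, $Z\ge0$ on $\mathbb R$, so copying through a ReLU changes nothing. Also $Z\circ\rho=Z$. Hence $f_\Lambda\equiv0$. The width is at most $\delta(p+1)$.

The next definition isolates what we need from the peaks and valleys.

**Definition 4.1.** Let $Y$ be a finite set or a finite union of cubes, with uniform probability measure $\lambda$. Let $A,B:Y\to\mathbb R^{\delta+1}$ be piecewise affine. Suppose that each $A(\omega)$ has the form $(\xi,G(\xi))$ and each $B(\omega)$ has the form $(\xi',G(\xi')+\varepsilon)$, with $\xi,\xi'\in[0,1]^\delta$ and a fixed $\varepsilon>0$. We call $(A,B)$ a *witness family with offset $\varepsilon$* if every measurable $U\subseteq Y$ satisfies:

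- (W1) The sets $\{\omega\in U:A(\omega)\notin\operatorname{conv}B(U)\}$ and $\{\omega\in U:B(\omega)\notin\operatorname{conv}A(U)\}$ each have measure at most $2/N$.
- (W2) If $1\le D\le N$ and $\lambda(U)>(D+1)/N$, there are finitely supported probability measures on $A(U)$ and on $B(U)$ with the same moments up to degree $D$.

**Lemma 4.2.** If there is a witness family with offset $\varepsilon$, then every $r$-certificate for $f_\Lambda$ of cost less than $N/6$ has bound at most $-\Lambda\varepsilon$.

The proof follows the witnesses down the tree. An internal node discards measure at most $4/N$, and a leaf of degree $D$ can dispose of measure at most $(D+5)/N$. The details are in App. C.1.

**Lemma 4.3.** A witness family exists for some $\varepsilon>0$. For $\delta=1$, one exists with $\varepsilon=1$.

When $\delta>1$, a large finite set can be in convex position, so the alternation argument does not carry over. We use instead that the graph of $G$ contains pieces of $N$ parallel hyperplanes. For any set of points on these pieces, the convex hull contains almost all the points slightly above them, except over the highest piece. Moreover, a nonzero polynomial of degree $D$ vanishes on at most $D$ of the hyperplanes. The proof is in App. C.2.

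Choosing $\Lambda=T/\varepsilon$ in these two lemmata proves the main theorem.

**Theorem 4.4.** Let $X$ be a convex polytope of dimension $d\ge1$, let $L$ be odd, and let $1\le r\le L-4$. Let $1\le\delta\le d$, let $p\ge3$ be odd, and let $T>0$. There is a network $f\equiv0$ of depth $L$ and width at most $\delta(p+1)$ such that every $r$-certificate of cost less than
$$\frac16\left(\frac{p^{\lfloor(L-r)/4\rfloor}+1}{2}\right)^{\delta}$$
has bound at most $-T$.

The error does not come only from rescaling the output. For $X=[0,1]$, $p=3$ and $T=1$, we can take $\Lambda=1$. The network then has width four and integer parameters of absolute value at most six. Its output is a difference of two quantities in $[0,1]$. No certificate of cost below $3^m/12$ improves on the resulting trivial bound $-1$.

Theorem 3.2(a) shows that the exponent has the right order in all parameters.

**Corollary 4.5.** Let $w\ge4$, $r\le L-4$ and $\bar d=\min(d,w)$. Let $S$ be the least number such that every network of depth $L$ and width at most $w$ has an $r$-certificate of cost at most $S$ with bound $\min f(X)$. Then, with absolute implied constants,
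$$\log(6S)=\Theta\bigl((L-r)\,\bar d\,\log(2w/\bar d)\bigr).$$
The same holds if the bound only has to exceed $\min f(X)-T$, for any fixed $T>0$.

The calculation is in App. C.3. At any fixed width $w\ge4$, certificates of cost polynomial in $L$ therefore exist for all networks if and only if $L-r=O(\log L)$.

## 5 Incompleteness on Random Networks

The networks above were designed to be hard. We now show that $\mathcal P_r$ also fails on networks drawn at random.

Near a point where only two neurons have zero pre-activation, all other neurons are stable. If one of the two lies in the first hidden layer and the other in the last, Lemma 3.1 applies without any copying layers.

Let $x^*$ be such a point and put $\xi=x-x^*$. Let $e\cdot\xi$ be the pre-activation of the first of the two neurons, and treat its output as a free variable $y$. For small $(\xi,y)$, the output of the network is
$$f(x^*)+g\cdot\xi+\beta_1y+\beta_2\,\rho(c\cdot\xi+\gamma y),\tag{2}$$
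where $\beta_2$ is the output weight of the second neuron. On trajectories, $y=\rho(e\cdot\xi)$.

**Lemma 5.1.** Suppose that $e,c,g$ are linearly independent and $\beta_1\beta_2<0$. Then every neighborhood of $x^*$ contains a full-dimensional polytope on which $\mathcal P_r$ is inexact for every $r\le L-3$.

Here inexact means that at least one of the two bounds differs from the true extremum.

**Theorem 5.2.** Fix $d\ge3$, $H\ge2$ and a nonempty open set $\Omega\subseteq\mathbb R^d$. Let $f$ have $H$ hidden layers of width $n$, with independent $\mathcal N(0,2/\text{fan-in})$ weights and $\mathcal N(0,1)$ biases. With probability $1-O(n^{-1/2})$, there is a full-dimensional polytope $X\subseteq\Omega$ on which $\mathcal P_r$ is inexact for every $r\le L-3$. The implied constant depends only on $d$, $H$ and $\Omega$.

The proof finds on the order of $n$ candidate points $x^*$ along a segment on which one first-layer neuron vanishes. A second-moment bound over the signs of the output weights then shows that some candidate has $\beta_1\beta_2<0$. Both proofs are in App. D. Thus the threshold $r=L-2$ is the same for typical networks as for the worst ones.

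## 6 Discussion

**Scope of the Results.** Theorem 4.4 covers verifiers whose splits, hulls and moment blocks each lie within a window. It does not cover constraints that directly compare the two ends of the network, such as general cutting planes (Zhang et al., 2022). For $\delta>1$, the scale $\Lambda$ comes from a compactness argument and is not explicit. The exponents $\lfloor(L-r)/4\rfloor$ and $\lceil(L-r)/2\rceil-1$ in our lower and upper bounds differ by a factor of about two, and we have closed this gap only for input partitioning. In Theorem 5.2 the polytope depends on the network, and the error may be small.

**Implications.** Mao et al. propose multi-neuron relaxations as the bounding step of branch-and-bound. Our results give the worst-case return on this choice: the logarithm of the cost is proportional to the number of layers that a window leaves out. Repeated tightening and higher moments do not change this. In the lower bound, a sweep or an additional degree is worth only a constant number of subproblems.

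## 7 Conclusion

We strengthened the universal convex barrier from the failure of a single relaxation to an exponential lower bound for verifiers that branch, iterate and use higher moments. The bound is optimal up to a constant factor in the exponent. We also located the exact window length at which the relaxation becomes complete, and showed that random networks have the same threshold.

## A Related Work

**Convex Barriers.** Salman et al. (2019) and Baader et al. (2024) describe the limits of single-neuron relaxations. The closest work to ours is Mao et al. (2026). From them we take the relaxation $\mathcal P_r$ and the idea of separating two subnetworks by layers that do nothing. Although their theorem is stated for $r=\lfloor\alpha L\rfloor$, their pumping argument already gives incompleteness when $L-r$ is a sufficiently large constant. The new content of §3 is the exact threshold and the matching partition bounds.

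**Branch-and-Bound.** Exponential lower bounds on tree size are classical for integer programs with linear programming bounds (Jeroslow, 1974; Dey et al., 2023). Bournez et al. (2026) study the computational complexity of verifying deep narrow networks. Neither kind of result bounds the cost of our certificates, since a single sweep solves every network with one hidden layer, of any size.

**Iteration and Moments.** Shmuel & Katz (2026) combine multi-neuron constraints with forward and backward tightening. Our leaves idealize the sparse moment hierarchy (Lasserre, 2006), which Newton & Papachristodoulou (2023) and Azuma et al. (2026) apply to networks. Nie et al. (2024) characterize when that hierarchy is tight.

**Tools.** The zigzag map and the layer-by-layer count of linear regions are standard (Montúfar et al., 2014; Telgarsky, 2016). Treating the two ends of the network as parties that exchange limited information follows the usual pattern of communication lower bounds. App. D.2 uses the standard influence bound for unate Boolean functions (O'Donnell, 2014).

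## B Deferred Proofs in §3

### B.1 Proof of Lemma 3.1

Define $v^*$ on layers $0,\dots,2k$ as the convex combination of the two trajectories that gives $s$. Define it on later layers by evaluating the network from $s$. By the sign assumption, $v^*$ equals that convex combination on all layers up to $L-2$.

We show by induction that $v^*\in\mathcal C_i$ for all $i$. The case $i=0$ follows from convexity of $X$. Suppose $v^*\in\mathcal C_i$.

- If $i<2k$, then $i+r\le L-2$, so $\pi_i(v^*)$ is a convex combination of windows of trajectories.
- If $i\ge2k$, then $\pi_i(v^*)\in\Gamma_i$, and its first block lies in $S_i$ because $v^*\in\mathcal C_i$.

In both cases $v^*\in\mathcal C_{i+1}$. The output of $v^*$ therefore lies between the two bounds. ∎

### B.2 Proof of Theorem 3.2

**(a)** The case $r=L$ is immediate. Otherwise $2k+1\le L-r$ and $2k+1+r\ge L-1$.

An arrangement of $w$ hyperplanes cuts a $d$-dimensional polytope into at most $R(w,d)$ pieces. Applying this to each of the first $k$ hidden layers covers $X$ by at most $R(w,d)^k$ polytopes on which layers $1,\dots,2k+1$ are affine functions of the input.

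Run $\mathcal P_r$ on one of these polytopes. We always have $S_{i+1}\subseteq\operatorname{conv}f_{i+1}(S_i)$. Since the reachable sets of layers $0,\dots,2k+1$ are convex, induction shows that $S_{2k+1}$ is the reachable set of its layer. Window $2k+1$ contains layer $L-1$, so it confines $v^{(L-1)}$ to the convex hull of its reachable set. The last window enforces the affine equation $v^{(L)}=f_L(v^{(L-1)})$. Hence both bounds are exact.

**(b)** Here $2k+r\le L-1$, and so $k\le H-1$. The first $k-1$ hidden layers compute $\zeta_i=Z^{k-1}(\xi_i)$ for $1\le i\le\delta$. Hidden layer $k$ computes $y_{i,s}=\rho(p\zeta_i-s)$ for $0\le s<p$. Hidden layers $k+1,\dots,H-1$ copy these values. The output is
$$\Lambda\Bigl(\sum_{i}\sum_{s\ge1}\rho(y_{i,0}-s)-\rho\Bigl(\sum_i\sum_{s\ge1}y_{i,s}\Bigr)\Bigr).$$
The width is at most $\delta p$. Since $\rho(\rho(t)-s)=\rho(t-s)$ for $s\ge0$, the network is identically zero.

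On $[0,1]$, the function $pZ^{k-1}$ crosses the levels $1,\dots,p-1$ at $(p-1)p^{k-1}$ points in total. Cutting each coordinate at these points divides $[0,1]^\delta$ into $((p-1)p^{k-1}+1)^\delta$ boxes.

For each pair of distinct box centers, the segment between them contains two points at which some $p\zeta_i-s$, with $s\ge1$, has strictly opposite signs. Fix two such points and average their values of layer $2k$. On the cube, $y_{i,0}=p\zeta_i$. Writing bars for averages, the output computed from the averaged value is
$$\Lambda\sum_i\sum_{s\ge1}\Bigl(\rho\bigl(\overline{p\zeta_i-s}\bigr)-\overline{\rho(p\zeta_i-s)}\Bigr).$$
Every term is nonpositive by convexity of $\rho$, and at least one is negative. There are finitely many pairs of centers, so we can choose $\Lambda$ to make all these outputs at most $-T$.

A cover with fewer members than there are boxes has a member $X'$ containing the images under $\iota$ of two centers. It then contains the segment between them. Lemma 3.1 applies because the copying layers have nonnegative pre-activations, and it gives $\ell(f,\mathcal P_r,X')\le-T$. ∎

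## C Deferred Proofs in §4

### C.1 Proof of Lemma 4.2

**The two halves.** Call window $i$ *early* if $i\le2m$ and *late* otherwise. Since $4m\le L-r$, early windows lie in layers $0,\dots,L-2m$. Late windows lie in layers $2m+1,\dots,L$. The two ranges overlap in the *middle* layers $2m+1,\dots,L-2m$. For a nonnegative interface, each middle layer is a fixed affine function of the interface.

If $A(\omega)=(\xi,G(\xi))$, let $a(\omega)$ consist of layers $0,\dots,L-2m$ of the trajectory of $\iota(\xi)$. Let $b(\omega)$ consist of layers $2m+1,\dots,L$, evaluated from the interface $B(\omega)$. The output of $b(\omega)$ is $-\Lambda\varepsilon$. Moreover, $\pi_i(a(\omega))\in\Gamma_i$ for early $i$, and $\pi_i(b(\omega))\in\Gamma_i$ for late $i$.

For $U,V\subseteq Y$, define
$$J(U,V)=\bigl\{v:\ (v^{(0)},\dots,v^{(L-2m)})\in\operatorname{conv}a(U),\ \ (v^{(2m+1)},\dots,v^{(L)})\in\operatorname{conv}b(V)\bigr\}.$$
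A convex combination from $a(U)$ and one from $b(V)$ agree on the middle layers whenever the corresponding combinations of interfaces agree. This gives the following extension property.

> (E) If $\omega\in U$ and $A(\omega)\in\operatorname{conv}B(V)$, then $a(\omega)$ extends to a point of $J(U,V)$. If $\omega\in V$ and $B(\omega)\in\operatorname{conv}A(U)$, then $b(\omega)$ extends to a point of $J(U,V)$.

We attach to each node a set $U\subseteq Y$ with $J(U,U)\subseteq\mathcal C$. The root receives $Y$, which is valid because $X$ is convex. The subsets of $Y$ below are finite intersections of preimages of convex sets under piecewise affine maps, so they are measurable. At a node with set $U$, write
$$U'=\{\omega\in U:A(\omega)\in\operatorname{conv}B(U)\}.$$

**Splits.** Suppose the split is on an early window $i$. By (E), $\pi_i(a(\omega))\in\pi_i(\mathcal C)$ for every $\omega\in U'$. The sets
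$$U_t=\{\omega\in U':\pi_i(a(\omega))\in Q_t\}$$
therefore cover $U'$. Since $Q_t$ is convex, $J(U_t,U_t)$ lies in the set of child $t$, and we attach $U_t$ to that child. By (W1), measure at most $2/N$ is lost. For a late window, exchange the roles of the two halves.

**Sweeps.** Suppose the sweep is increasing, so that the early windows come first. We claim that $J(U',U)$ survives every early update (1). As long as it lies in the current set $\mathcal C$, property (E) gives
$$\pi_i(a(\omega))\in\Gamma_i\cap\pi_i(\mathcal C)\qquad\text{for all }\omega\in U'.$$
Window $i$ of any point of $J(U',U)$ is a convex combination of these tuples, so that point is kept.

Now let $U''=\{\omega\in U':B(\omega)\in\operatorname{conv}A(U')\}$. The same argument with $b$ shows that the subset $J(U',U'')$ survives every late update. We attach $U''$ to the child. By (W1), applied to $U$ and to $U'$, measure at most $4/N$ is lost. A decreasing sweep is symmetric.

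**Leaves.** Consider a leaf of degree $D$. The cost assumption gives $D\le N$. Suppose that $\lambda(U)>(D+5)/N$. By (W1), the set
$$V=\{\omega\in U:A(\omega)\in\operatorname{conv}B(U),\ B(\omega)\in\operatorname{conv}A(U)\}$$
has measure greater than $(D+1)/N$. Take the two measures that (W2) provides for $V$, and lift them to $a(V)$ and $b(V)$. Let $\mu_i$ be the marginal of the first for early $i$, and of the second for late $i$.

By (E), $\mu_i$ is supported on $\Gamma_i\cap\pi_i(\mathcal C)$. Two windows of the same kind have equal marginals on their shared variables. An early and a late window share only middle variables. These are affine in the interface, so their moments agree up to degree $D$. In particular, the two means agree on the middle layers and together form a point of $J(U,U)\subseteq\mathcal C$. Its output is $-\Lambda\varepsilon$, so the leaf returns at most $-\Lambda\varepsilon$.

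**Counting.** Suppose the bound of the certificate exceeds $-\Lambda\varepsilon$. Then each leaf of degree $D$ has $\lambda(U)\le(D+5)/N\le6D/N$. Every element of $Y$ is lost at an internal node or reaches a leaf. Hence $1\le 6\cdot\text{cost}/N$, contrary to the assumption. ∎

### C.2 Proof of Lemma 4.3

**The case $\delta=1$.** Let $Y=\{0,\dots,N-1\}$ and
$$A(j)=\bigl((2j+1)/p^m,\,1\bigr),\qquad B(j)=\bigl(2j/p^m,\,1\bigr).$$
These points have the required form with $\varepsilon=1$. They lie on a line in the order $B(0),A(0),B(1),A(1),\dots$. For $j\in U$, we have $A(j)\in\operatorname{conv}B(U)$ unless $j=\max U$, and $B(j)\in\operatorname{conv}A(U)$ unless $j=\min U$. This proves (W1).

If $|U|>D+1$, choose $D+2$ points that belong alternately to $A(U)$ and $B(U)$. The divided difference on these points has coefficients of alternating sign, and it annihilates all polynomials of degree at most $D$. Its positive and negative parts have equal mass. Normalizing them proves (W2).

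**The general case.** For $j\in\{0,\dots,M-1\}^\delta$, let
$$Y_j=\prod_{i=1}^\delta\bigl[2j_i/p^m,\ (2j_i+1)/p^m\bigr].$$
These are $N$ disjoint cubes, each of volume $\kappa=p^{-m\delta}$. Let $Y$ be their union, and put $A(\xi)=(\xi,G(\xi))$ and $B(\xi)=(\xi,G(\xi)+\varepsilon)$. On $Y_j$,
$$G(\xi)=p^m\sum_iM^{i-1}\xi_i+h_j,\qquad h_j=-2\sum_iM^{i-1}j_i.$$
The heights $h_j$ are distinct even integers. Conditions (W1) and (W2) are invariant under invertible linear maps. After subtracting the linear term from the last coordinate, we may thus assume that
$$A(\xi)=(\xi,h_j),\qquad B(\xi)=(\xi,h_j+\varepsilon)\qquad\text{for }\xi\in Y_j.$$

*Condition (W1) holds for $\varepsilon\le2\kappa/(N\delta)$.* Let $U$ be nonempty and put $K=\operatorname{conv}A(U)$. Choose $\xi^*\in U$ in the highest cube that meets $U$. For any other cube $Y_j$ that meets $U$, define
$$K_j=\{\xi:(\xi,h)\in K\text{ for some }h\ge h_j\},\qquad K_j'=(1-\tfrac\varepsilon2)K_j+\tfrac\varepsilon2\,\xi^*.$$
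The set $K_j\subseteq[0,1]^\delta$ is convex, and it contains $\xi^*$ and $U\cap Y_j$. Hence $K_j'\subseteq K_j$ and
$$\operatorname{vol}(K_j\setminus K'_j)\le1-(1-\varepsilon/2)^\delta\le\delta\varepsilon/2.$$

The point $A(\xi^*)$ has height at least $h_j+2$. So above each point of $K_j'$, the set $K$ contains a point of height at least $h_j+\varepsilon$. If $\xi\in U\cap Y_j\cap K_j'$, then $K$ also contains $(\xi,h_j)$, and convexity gives $B(\xi)\in K$.

The points $\xi\in U$ with $B(\xi)\notin K$ therefore lie in the highest cube or in one of the sets $K_j\setminus K_j'$. Their volume is at most $\kappa+N\delta\varepsilon/2\le2\kappa$, so their measure is at most $2/N$. Reversing the last coordinate and exchanging $A$ and $B$ gives the other half of (W1).

*Condition (W2) holds for all sufficiently small $\varepsilon$.* There are finitely many values of $D$, so fix one. Suppose (W2) fails for offsets $\varepsilon_n\to0$ and sets $U_n$, and write $B_n$ for the map with offset $\varepsilon_n$.

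Send each point to its vector of monomials of degrees $1,\dots,D$. The images of $A(U_n)$ and $B_n(U_n)$ have disjoint convex hulls, so a hyperplane separates them weakly. This gives a nonzero polynomial $q_n$ of degree at most $D$ with $q_n\ge0$ on $A(U_n)$ and $q_n\le0$ on $B_n(U_n)$.

Scale the coefficient vector of $q_n$ to norm one, and pass to a subsequence with $q_n\to q\ne0$. The $q_n$ are uniformly Lipschitz on bounded sets, so $0\le q_n\circ A\le O(\varepsilon_n)$ on $U_n$. For every $\eta>0$, the set $\{|q\circ A|\le\eta\}$ thus contains $U_n$ for large $n$. Letting $\eta\to0$ shows that $q\circ A$ vanishes on a set of measure at least $(D+1)/N$.

This set has positive volume in at least $D+1$ cubes. For each of them, the polynomial $q(\cdot,h_j)$ vanishes identically. For every $\xi$, the univariate polynomial $q(\xi,\cdot)$ then has $D+1$ distinct roots. Hence $q=0$, a contradiction. ∎

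### C.3 Proof of Corollary 4.5

For the upper bound, split $X$ as in Theorem 3.2(a), and use one increasing sweep and one leaf of degree one on each part. This gives $S\le2R(w,d)^k+1$. Now use $k\le(L-r)/2$ and $R(w,d)\le(ew/\bar d)^{\bar d}$.

For the lower bound, take $\delta=\min(d,\lfloor w/4\rfloor)$, so that $\bar d/7\le\delta\le\bar d$. Let $p$ be the largest odd integer with $\delta(p+1)\le w$. Then $p\ge3$ and $w/\delta<p+3\le2p$, so $2w/\bar d\le4p\le p^3$. Also $m\ge(L-r)/7$ and $M\ge p^{m/2}$. Theorem 4.4 yields
$$\log(6S)\ge\log N\ge\tfrac12m\delta\log p\ge\tfrac1{294}(L-r)\,\bar d\,\log(2w/\bar d).$$
Both arguments also apply to the variant with error $T$. ∎

## D Deferred Proofs in §5

### D.1 Proof of Lemma 5.1

Negating the output if necessary, assume $\beta_1<0<\beta_2$. Choose $\eta\in(0,\beta_2)$ with $\eta|\gamma|<|\beta_1|$. Then choose $\theta_0>0$ with $|\beta_1|\theta_0<\eta$ and $|\gamma|\theta_0<1$. By linear independence, there is an affinely parametrized segment $\xi(\theta)$, $\theta\in[-\theta_0,2]$, on which
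$$e\cdot\xi=-\theta,\qquad c\cdot\xi=\theta-1,\qquad g\cdot\xi=-\eta\theta.$$
On this segment, the nonconstant part of (2) is
$$\Phi(\theta,y)=-\eta\theta+\beta_1y+\beta_2\,\rho(\theta-1+\gamma y).$$

First take the true value $y=\rho(-\theta)$. For $\theta\le0$, we have $\Phi\ge-|\beta_1|\theta_0>-\eta$. For $\theta\ge0$, we have $\Phi=-\eta\theta+\beta_2\rho(\theta-1)\ge-\eta$.

Now consider the chord between the endpoints $(\theta,y)=(-\theta_0,\theta_0)$ and $(2,0)$. The function $\theta-1+\gamma y$ is negative at the first and positive at the second. It therefore vanishes at an interior point of the chord, where $y>0$ and
$$\Phi=-\eta+(\beta_1+\eta\gamma)\,y<-\eta.$$

The nonconstant part of (2) is positively homogeneous in $(\xi,y)$. We may therefore shrink the segment towards $x^*$, keeping a strict gap, until (2) is valid on the segment and the chord and all other neurons keep their signs.

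By Lemma 3.1 with $k=1$, the value on the chord is feasible for every $\mathcal P_r$ with $r\le L-3$, on every polytope containing the segment. By continuity of $f$, a sufficiently thin full-dimensional polytope around the segment has a strictly larger true minimum. ∎

### D.2 Proof of Theorem 5.2

Below, $c_0$ and $C_0$ are positive constants that depend only on $d,H,\Omega$ and may change between occurrences. Fix a ball $\mathcal B\subseteq\Omega$ of radius $2\varrho$.

The zero hyperplane of a first-layer neuron meets the concentric ball of radius $\varrho$ with probability at least $c_0$. When it does, choose a segment of length $\varrho$ in that hyperplane and in $\mathcal B$, using only the parameters of that neuron. With probability $1-e^{-c_0n}$, one of the first $\lfloor n/2\rfloor$ neurons has such a segment. Let $\nu$ be the first of them, and let $I=[x,x']$ be its segment.

**Step 1: many last-layer neurons change sign on $I$.** For centered jointly Gaussian $z,z'$, the identity $z=\rho(z)-\rho(-z)$ and symmetry give
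$$\mathbb E(\rho(z)-\rho(z'))^2\ge\tfrac14\mathbb E(z-z')^2.\tag{3}$$
We claim that, with probability $1-O(1/n)$, the outputs $y,y'$ of each hidden layer $h<H$ at $x,x'$ satisfy
$$\|y\|,\|y'\|\le C_0\sqrt n,\qquad\|y-y'\|\ge c_0\sqrt n.$$

For $h=1$, the upper bound follows from the Euclidean norms of the weights and biases. For the lower bound, use the last $\lceil n/2\rceil$ neurons, which are independent of $x,x'$, and apply (3) and Chebyshev's inequality.

For $h>1$, condition on the preceding layers. The pairs of pre-activations of the $n$ neurons are independent centered Gaussian vectors. Their variances are at most $C_0$, and the variance of each difference is at least $c_0$. Thus (3) and Chebyshev's inequality give both bounds again.

Now consider a neuron of hidden layer $H$. With probability at least $1/2$, its two weighted input sums are bounded by $C_0$ and differ by at least $c_0$. Its bias then gives the two pre-activations opposite signs with probability at least $c_0$. Hence, with probability $1-O(1/n)$, the set $\mathcal I$ of last-layer neurons with opposite signs at $x$ and $x'$ has size at least $c_0n$.

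**Step 2: no third neuron vanishes.** Almost surely, each neuron other than $\nu$ vanishes at finitely many points of $I$, and no two of them vanish at the same point.

To see this, fix one of the finitely many candidates for $\nu$, and order the other neurons by layer. Condition on all parameters except the bias of the current neuron. Its pre-activation on $I$ is a fixed piecewise linear function plus this bias. Only finitely many values of the bias make it vanish on an interval, or at one of the finitely many zeros of the earlier neurons in this order.

For $i\in\mathcal I$, let $x_i$ be the first zero of neuron $i$ on $I$. Exactly the neurons $\nu$ and $i$ vanish at $x_i$.

**Step 3: the local forms are nondegenerate.** With probability $1-O(1/n)$, every hidden layer has at least two strictly active neurons at every point of $I$.

Indeed, each first-layer neuron is positive on all of $\mathcal B$ with probability at least $c_0$. For a later layer, condition on the preceding ones. Its input traces a path of at most $(n+1)^H$ segments in the nonnegative orthant. The pre-activations of a neuron at the two ends of a segment are positively correlated centered Gaussians. The neuron is therefore positive on the whole segment with probability at least $1/4$. A binomial tail bound and a union bound over the segments prove the claim.

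Next fix $\nu$, $i$, and a set of at least two active neurons in each hidden layer, excluding $\nu$ and $i$. The quantities $e,c,g,\beta_1$ in (2) are then polynomials in the weights.

- The polynomial $\beta_1$ is nonzero, since there is a path of active neurons from $\nu$ to the output.
- The Gram determinant of $e,c,g$ is also a nonzero polynomial. Let $\nu$ read the first input coordinate. Route the second coordinate to neuron $i$, and the third to the output, along disjoint paths of active neurons. With these weights equal to one and all others zero, $e,c,g$ are three standard basis vectors.

There are finitely many choices of $\nu$, $i$ and active sets, so almost surely none of these polynomials vanishes. On the events above, $e,c,g$ are therefore independent and $\beta_1\ne0$ at every $x_i$.

**Step 4: some crossing has opposite signs.** For $i\in\mathcal I$, let $s_i$ be the sign of the output weight of neuron $i$. The set $\mathcal I$ and the points $x_i$ do not depend on the output weights. Condition on everything except the $s_i$, which are independent and uniform. Almost surely, the conclusion of Step 3 holds for every sign vector $s$.

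At $x_i$, the coefficient $\beta_2$ has sign $s_i$. The coefficient $\beta_1$ is an affine function of $s$ that does not involve $s_i$; let $\phi_i(s)$ be its sign. Lemma 5.1 applies at some $x_i$ unless
$$W:=\sum_{i\in\mathcal I}s_i\phi_i(s)=|\mathcal I|.$$

Let $i\ne j$. Given the other signs, $s_j\phi_i$ depends only on $s_j$, and $s_i\phi_j$ depends only on $s_i$. Moreover, $\phi_i$ is monotone in $s_j$, in a direction that does not depend on the other signs. Hence
$$|\mathbb E[s_is_j\phi_i\phi_j]|\le\mathbb E\bigl|\mathbb E_{s_j}[s_j\phi_i]\bigr|=|\mathbb E[s_j\phi_i]|.$$
By Bessel's inequality and Cauchy–Schwarz, $\sum_j|\mathbb E[s_j\phi_i]|\le|\mathcal I|^{1/2}$. It follows that $\mathbb EW^2\le|\mathcal I|+|\mathcal I|^{3/2}$, and so
$$\Pr(W=|\mathcal I|)\le2|\mathcal I|^{-1/2}=O(n^{-1/2}).$$
Adding the failure probabilities proves the theorem. ∎

## E Extension to All Non-Polynomial Activations

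Mao et al. prove the cross-layer barrier for continuous non-polynomial activations that are injective and satisfy $\sigma(\frac{a+b}2)=\frac{\sigma(a)+\sigma(b)}2$ for some $a<b$. The first condition excludes GELU and SiLU, and the second excludes softplus. Neither is needed.

We use the theorem of Leshno et al. (1993): for continuous non-polynomial $\sigma$, networks with one hidden layer are dense in the continuous functions on every compact subset of Euclidean space.

**Theorem E.1.** Let $\sigma$ be continuous and non-polynomial. Let $X$ be a convex polytope of dimension at least one, let $L\ge5$ be odd, and let $T>0$. There is a $\sigma$-network $f$ of depth $L$ with $\ell(f,\mathcal P_r,X)\le\min f(X)-T$ for every $r\le L-4$.

*Proof.* Choose $a<b$ with $\sigma(a)\ne\sigma(b)$. Let $t_0$ be the last point of $[a,b]$ with value $\sigma(a)$, and let $t_1$ be the first point after $t_0$ with value $\sigma(b)$. Then
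$$\tau(s)=\frac{\sigma(t_0+s(t_1-t_0))-\sigma(t_0)}{\sigma(t_1)-\sigma(t_0)}$$
fixes $0$ and $1$ and maps $(0,1)$ into itself. Applied coordinatewise, $\tau$ preserves both the boundary and the interior of the unit square. Let $q=(\frac12,\frac12)$.

**The network.** Map $X$ affinely onto $[0,1]$, and parametrize the boundary of the square continuously by $[0,1]$. The first hidden layer computes a uniform approximation $z(x)\in\mathbb R^2$ of this map that passes exactly through
$$(0,0),\qquad(0,\tfrac12),\qquad(\tfrac12,0),\qquad(1,\tfrac12).$$
This is possible because evaluation at finitely many points is surjective on a dense linear space of functions. Small errors at those points can therefore be removed by a uniformly small correction.

Hidden layers $2,\dots,H-1$ apply $\tau$ to each coordinate. For a close enough approximation, the compact set $K=\tau^{H-2}(z(X))$ does not contain $\tau^{H-2}(q)$. The last hidden layer computes a function $F$ with $|F|\le T$ on $K$ and $F(\tau^{H-2}(q))\le-5T$. In particular, $\min f(X)\ge-T$.

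**The assignment.** On layers $0,\dots,L-2$, let $v^*$ be the average of two trajectories with $z=(0,\frac12)$ and $z=(\frac12,0)$. On layers $3,\dots,L$, let it be the average of the evaluations from $z=(0,0)$ and $z=q$. Every variable in layers $3,\dots,L-2$ has the form $\varphi(z_1)+\psi(z_2)$, so the two definitions agree. The output of $v^*$ is at most $-2T$.

**Feasibility.** A window $i\le2$ ends by layer $L-2$, so on it $v^*$ is an average of trajectories. For a window $i\ge3$, it suffices to show that both evaluations lie in $S_i$ at layer $i$. The evaluation from $(0,0)$ is part of a trajectory.

For the evaluation from $q$, first let $i\le L-2$. Layer $i$ is an affine function of some iterate $\tau^j(z)$. The point $\tau^j(q)$ has the form $(t,t)$ with $0<t<1$, so it lies between the reachable points $(0,t)$ and $(1,t)$. Convexity of $S_i$ gives the claim. The remaining case $i=L-1$ occurs only for $r=1$, where $S_{L-1}\supseteq\sigma(S_{L-2})$.

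Thus $v^*$ is feasible, and $\ell(f,\mathcal P_r,X)\le-2T\le\min f(X)-T$. ∎
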